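# A Short Proof of Consistency for Finite Approximations of a Markov Chain on [0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mehrotra compute the stationary distribution of a Markov chain on $[0,1]$ by rounding its states to a finite grid. Their consistency theorem assumes that the kernel has uniformly bounded variation in the current state, that the grids resolve the kernel in the variation norm, and that the balance equation has a one-dimensional solution space. It concludes that the computed distribution functions converge uniformly and that an associated error bound tends to zero. The original proof rests on collectively compact operator theory and on several results of a companion paper. We give a short, self-contained proof. Rounding is a projection, and rounding only the output of the transition operator changes that operator little in norm. Two algebraic identities then give the theorem. The argument yields a rate, and it needs neither nested grids nor pointwise convergence of the approximate kernels.

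*Key words:* stationary distribution, finite approximation, projection method, error bound.

## 1. Introduction.

The long-run behavior of a queue or a similar stochastic system is often governed by a Markov chain (MC) with one-dimensional states. On the support $\Omega=[0,1]$, evaluating a steady-state performance measure means computing

$$\int_\Omega g(x)\,dp(x),\qquad\text{where}\quad p(x)=\int_\Omega\bar\kappa(x,u)\,dp(u)\quad\text{for all }x\in\Omega. \tag{P}$$

Here $g$ is a performance function, $p$ is the stationary distribution function, and $\bar\kappa(x,u)$ is the probability of moving from $u$ into $[0,x]$. Since the equation for $p$ can seldom be solved exactly, Li and Mehrotra [5] replace the MC by finite-state MCs with stationary distributions $p^{(r)}$. Their main theorem [5, Theorem 3] gives conditions under which $p^{(r)}\to p$ in the supremum norm. This paper gives a simpler proof of that theorem.

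### 1.1. Contributions and Techniques.

**A Short Proof.** Let $\mathcal K$ be the transition operator with the normalization of [5] built in, and let $\mathcal R$ round each state up to the grid. The approximate operator of [5] is $\mathcal{RKR}$, which need not converge to $\mathcal K$ in norm. However, the assumption on the grids implies at once that $\mathcal{RK}$ does. We pass from one to the other by the factorization

$$\mathcal I-\mathcal{RKR}=(\mathcal I+\mathcal N)(\mathcal I-\mathcal{RK}),\qquad \mathcal N^2=0 .$$

The only fact about compact operators that we use is that a norm limit of finite-rank operators is compact.

**Fewer Assumptions and a Rate.** We keep the hypotheses of [5] on the kernel, on uniqueness, and on how the grids and transition matrices are chosen. We drop nestedness of the grids and pointwise convergence of the approximate kernels. For large $r$, the error is at most a constant times the error made by rounding $p$ itself (Theorem 3). The constant comes from compactness and is not explicit.

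**The Accompanying Bounds.** For completeness, we also prove the other three general approximation theorems of [5], with their original numbers. Theorem 1 is a computable error bound for an approximate MC with a unique stationary distribution. Theorem 2 treats performance functions of bounded variation. Theorem 4 gives near-optimality for Lipschitz kernels, under additional assumptions on the mesh and on $p$. The proof of Theorem 3 uses none of them.

### 1.2. Related Literature.

**The Original Proof.** The function space, the scheme and the normalized balance equation below are due to Li and Mehrotra [5]. Their proof quotes from a companion paper [6] characterizations of bounded operators, of compact operators, and of collectively compact consistent families on this space. It verifies the last of these for the scheme, and concludes by the Riesz–Schauder theorem and a convergence theorem of Anselone's type [1]. We know of no other proof. We use no result of [5] or [6] without proving it.

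**Projection Methods.** Deducing stability and an error estimate from $\|\mathcal K-\mathcal{RK}\|\to0$ is the classical argument for projection methods; see Kantorovich [4] and Atkinson [2, Chapter 3]. Comparisons among $\mathcal{RK}$, $\mathcal{KR}$ and $\mathcal{RKR}$ are also familiar in that theory. Lemma 1 is a form of Koksma's inequality [7, Chapter 2]. Our contribution is to observe that the scheme of [5] is such a projection method and that its hypotheses already contain the required norm estimate.

**Other Discretizations.** Hervé and Ledoux [3] discretize $V$-geometrically ergodic MCs and measure the error in total variation. Pacifico, Bioni Liberalquino and Nisoli [8] use operator-norm bounds on a projection error to certify Ulam approximations in $L^1$, for maps with additive noise of bounded variation. Both the assumptions and the norms differ from those considered here.

### 1.3. Organization.

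Section 2 sets up the space and the scheme. Section 3 proves the two error bounds. Section 4, which depends only on Section 2, proves the main theorem and derives near-optimality; only its corollary and closing remark refer to Section 3. Section 5 concludes.

## 2. Preliminaries.

### 2.1. Notations and a Banach Space.

Let $\mathbf D$ be the set of distribution functions of probability measures on $\Omega$. Its span $\mathbf X$ consists of the functions $f(x)=\mu([0,x])$, with $\mu$ a finite signed measure on $\Omega$. We write $df$ for $d\mu$, so integrals include any atom at $0$. Let $\bar{\mathbf X}$ be the closure of $\mathbf X$ in the Banach space of bounded functions on $\Omega$.

The symbol $\|\cdot\|$ denotes both the supremum norm and the induced operator norm. The identity operator is $\mathcal I$, and $\mathbf 1\in\mathbf D$ is the constant function $1$. The total variation of $g$ on $A$ is $V(g;A)$, and $V(g):=V(g;\Omega)$.

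**Lemma 1 (Koksma-Type Inequality).** *If $f\in\mathbf X$ and $V(g)<\infty$, then*

$$\Big|\int_\Omega g\,df\Big|\le V(g)\,\|f\|+|g(1)f(1)| .$$

*Proof.* Put $g_\pm(u):=\frac12\big[V(g;[u,1])\pm(g(u)-g(1))\big]$. These functions are nonnegative and nonincreasing, with $g=g(1)+g_+-g_-$ and $g_+(0)+g_-(0)=V(g)$. Let $\mu$ be the measure of $f$. For $0\le t<g_\pm(0)$, the set $\{g_\pm>t\}$ has the form $[0,x]$ or $[0,x)$, so its measure is $f(x)$ or $f(x-)$. Fubini's theorem gives

$$\Big|\int_\Omega g_\pm\,df\Big|=\Big|\int_0^{g_\pm(0)}\mu(\{g_\pm>t\})\,dt\Big|\le g_\pm(0)\,\|f\| .$$

Add these two bounds and use $\int_\Omega df=f(1)$. ∎

Throughout, $\bar\kappa$ is a Markov kernel: $\bar\kappa(\cdot,u)\in\mathbf D$ for every $u$, and $\bar\kappa(x,\cdot)$ is Borel for every $x$. We always assume the following.

**Condition 1 (Uniformly Bounded Variation).** $\sup_{x\in\Omega}V(\bar\kappa(x,\cdot))<\infty$.

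The transition operator $\mathcal Tf(x):=\int_\Omega\bar\kappa(x,u)\,df(u)$ maps $\mathbf D$ into $\mathbf D$, and hence $\mathbf X$ into $\mathbf X$. By Lemma 1 and Condition 1 it is bounded, so it extends uniquely to a bounded operator on $\bar{\mathbf X}$. Because $\bar\kappa(1,\cdot)=1$, we have $\mathcal Tf(1)=f(1)$ for all $f\in\bar{\mathbf X}$.

### 2.2. A Finite Approximation Approach.

**Approximation 1 ([5]).** The original MC has kernel $\bar\kappa$ and a stationary distribution $p=\mathcal Tp\in\mathbf D$. For $r\in\mathbb N$, the $r$-th approximate MC has states $0=c_1<\dots<c_J=1$, a stochastic matrix $Q=(q_{ij})$, and a stationary distribution function $p^{(r)}$.

The objects $J$, $c_j$ and $Q$ depend on $r$, which we usually suppress. The *cells* of the grid are $E_j:=[c_j,c_{j+1})$ for $j<J$, and $E_J:=\{1\}$. We set $c_0:=-\infty$, where every function in $\bar{\mathbf X}$ is taken to vanish. The approximate kernel is

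$$\bar\kappa^{(r)}(x,u):=\sum_{s=1}^{j}q_{is}\qquad\text{for }x\in E_j,\ u\in(c_{i-1},c_i]\cap\Omega .$$

The *rounding operator* $\mathcal R=\mathcal R^{(r)}$ is defined by

$$\mathcal Rf(x):=f(c_j)\qquad\text{for }x\in E_j .$$

On distributions, it moves the mass of $(c_{i-1},c_i]$ to $c_i$. It maps $\bar{\mathbf X}$ onto the $J$-dimensional space of functions that are constant on each cell, and

$$\mathcal R^2=\mathcal R,\qquad\|\mathcal R\|=1,\qquad\mathcal R\mathbf 1=\mathbf 1 .$$

### 2.3. Transformation of Balance Equations.

As in [5], let $\mathcal K$ and $\mathcal K^{(r)}$ be the operators on $\bar{\mathbf X}$ with kernels $1+\bar\kappa$ and $1+\bar\kappa^{(r)}$. Explicitly, $\mathcal Kf=\mathcal Tf+f(1)\mathbf 1$, and

$$\mathcal K^{(r)}f(x)=\sum_{i=1}^{J}\Big(1+\sum_{s=1}^{j}q_{is}\Big)\big(f(c_i)-f(c_{i-1})\big)\qquad\text{for }x\in E_j. \tag{1}$$

Stationarity and $p(1)=p^{(r)}(1)=1$ give

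$$\mathcal Kp=p+\mathbf 1,\qquad\mathcal K^{(r)}p^{(r)}=p^{(r)}+\mathbf 1. \tag{2}$$

Subtracting, we obtain

$$(\mathcal I-\mathcal K^{(r)})(p-p^{(r)})=\mathcal Kp-\mathcal K^{(r)}p. \tag{3}$$

## 3. Errors of Finite Approximation.

In this section $r$ is fixed and $Q$ need not be related to $\bar\kappa$. For $a=(a_1,\dots,a_J)$ and $a_0:=0$, write

$$b_j(a):=\sum_{i=1}^{J}\Big(1+\sum_{s=1}^{j}q_{is}\Big)(a_i-a_{i-1}),\qquad j=0,\dots,J .$$

In particular, $b_0(a)=a_J$ and $b_J(a)=2a_J$.

**Theorem 1 (Errors in Stationary Distributions).** *Assume Condition 1, and let the approximate MC have a unique stationary distribution, as it does when it is irreducible. For $k=0,\dots,J$, let $y_k^*$ be the value of the linear program*

$$\min_{y\in\mathbb R,\ a\in[-1,1]^J}y\qquad\text{s.t.}\qquad|1-b_k(a)|\le y,\qquad|a_j-b_j(a)|\le y\quad(j=0,\dots,J).$$

*Then every $y_k^*$ is positive, and $\|p-p^{(r)}\|\le e_1e_2$, where*

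$$e_1:=\sup_{x,u\in\Omega}|\bar\kappa(x,u)-\bar\kappa^{(r)}(x,u)|,\qquad e_2^{-1}:=\min_k y_k^* .$$

These are the programs of [5], with the constraints for the two values of its binary index $\eta$ written separately.

### 3.1. Error Bound Computations.

*Proof of Theorem 1.* (*Positivity.*) Each minimum is attained. Suppose that $y_k^*=0$, with minimizer $a$. Then $a_j=b_j(a)$ for all $j$. The equation for $j=0$ gives $a_J=0$. Subtracting consecutive equations shows that the row vector $d=(a_i-a_{i-1})_{i=1}^J$ satisfies $d=dQ$. A stochastic matrix with a unique stationary vector has no other left fixed vectors than its multiples. Since $\sum_id_i=a_J=0$, we get $d=0$. Thus $a=0$, which contradicts $b_k(a)=1$.

(*The bound.*) Let $f\in\bar{\mathbf X}$ have norm $1$. After a change of sign if necessary, $\sup_{E_k}f=1$ for some $k$. Put $a_j:=f(c_j)$ and $y:=\|f-\mathcal K^{(r)}f\|$. By (1), $\mathcal K^{(r)}f=b_j(a)$ on $E_j$.

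Evaluating at $c_j$ gives $|a_j-b_j(a)|\le y$ for $j\ge1$. The constraint for $j=0$ is the same as that for $j=J$. Approaching the supremum of $f$ on $E_k$ gives $|1-b_k(a)|\le y$. Hence $(y,a)$ is feasible, and $y\ge e_2^{-1}$.

By homogeneity, $\|f\|\le e_2\|f-\mathcal K^{(r)}f\|$ for all $f\in\bar{\mathbf X}$. Apply this to $f=p-p^{(r)}$, and use (3) together with

$$|\mathcal Kp(x)-\mathcal K^{(r)}p(x)|\le\int_\Omega|\bar\kappa(x,u)-\bar\kappa^{(r)}(x,u)|\,dp(u)\le e_1 .\qquad∎$$

### 3.2. Errors in Steady-State Performance Measures.

**Theorem 2 (Performance Measure Errors).** *If $p,p'\in\mathbf D$ and $V(g)<\infty$, then*

$$\Big|\int_\Omega g\,dp-\int_\Omega g\,dp'\Big|\le V(g)\,\|p-p'\| .$$

*Proof.* Apply Lemma 1 to $f=p-p'$, for which $f(1)=0$. ∎

The version in [5] has an additional factor $2$ when $g$ is discontinuous.

## 4. Consistency of Finite Approximation.

The main theorem is the following. Its remaining conditions are stated directly after it.

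**Theorem 3 (Consistency in Stationary Distributions).** *In Approximation 1, assume Conditions 1–4; in fact, Conditions 1, 3, 4(i) and 4(iii) suffice. Then there are $r_0\in\mathbb N$ and $C<\infty$ such that, for every $r>r_0$, the stationary distribution $p^{(r)}$ is unique, $\mathcal I-\mathcal K^{(r)}$ has an inverse of norm at most $C$, and*

$$\|p-p^{(r)}\|\le\|(\mathcal I-\mathcal K^{(r)})^{-1}\|\,\|\mathcal Kp-\mathcal K^{(r)}p\|\le C\,\|p-\mathcal R^{(r)}p\|\le2C\epsilon^{(r)}. \tag{4}$$

*In particular, the first bound in (4) tends to $0$, and $p^{(r)}\to p$ uniformly.*

The conditions are those of [5]. For $x,x'\in\Omega$, put

$$v(x,x'):=V\big(\bar\kappa(x,\cdot)-\bar\kappa(x',\cdot)\big),\qquad\zeta(x,x'):=|\bar\kappa(x,1)-\bar\kappa(x',1)| .$$

Call a grid *$\epsilon$-fine* if $v(x,x')<\epsilon$ and $\zeta(x,x')<\epsilon$ whenever $x$ and $x'$ lie in the same cell.

**Condition 2 (Existence of Fine Grids).** For each $\epsilon>0$ there is an $\epsilon$-fine grid.

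**Condition 3 (Unique Stationary Distribution).** The solutions of $f=\mathcal Tf$ in $\bar{\mathbf X}$ are exactly the multiples of $p$. In particular, $p$ is the only stationary distribution.

**Condition 4 (Proper Truncation).**

- (i) The $r$-th grid is $\epsilon^{(r)}$-fine, where $\epsilon^{(r)}\to0$.
- (ii) Each grid is contained in the next.
- (iii) $q_{ij}=\bar\kappa(c_j,c_i)-\bar\kappa(c_{j-1},c_i)$ for all $i,j$ and $r$.
- (iv) $\bar\kappa^{(r)}\to\bar\kappa$ pointwise on $\Omega^2$.

Condition 2 follows from 4(i). Conditions 4(ii) and 4(iv) will not be used. Theorems 2 and 3 together give the following.

**Corollary 1 (Consistency in Performance Measures).** *Under the assumptions of Theorem 3, $\int g\,dp^{(r)}\to\int g\,dp$ uniformly over any family of functions $g$ with uniformly bounded total variation.*

### 4.1. Proof Outline.

We first show that $\mathcal K^{(r)}=\mathcal{RKR}$ and that $\mathcal{RK}\to\mathcal K$ in norm (Subsection 4.2). This makes $\mathcal I-\mathcal{RK}$ invertible, with a bound independent of $r$ (Subsection 4.3). Two identities then transfer the estimates to $\mathcal K^{(r)}$ (Subsection 4.4). The hypotheses of Theorem 3 are in force throughout.

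### 4.2. Rounding as a Projection.

**Lemma 2 (Rounding).** *We have $\mathcal K^{(r)}=\mathcal{RKR}$ and $\|\mathcal K-\mathcal{RK}\|\le2\epsilon^{(r)}$.*

*Proof.* By Condition 4(iii), $\sum_{s\le j}q_{is}=\bar\kappa(c_j,c_i)$. The measure of $\mathcal Rf$ has mass $f(c_i)-f(c_{i-1})$ at $c_i$ and no mass elsewhere. So (1) says that $\mathcal K^{(r)}f(x)=(\mathcal{KR}f)(c_j)$ for $x\in E_j$, which is the first claim.

For $f\in\mathbf X$ and $x\in E_j$, Lemma 1 and Condition 4(i) give

$$|\mathcal Kf(x)-\mathcal Kf(c_j)|=\Big|\int_\Omega\big[\bar\kappa(x,u)-\bar\kappa(c_j,u)\big]\,df(u)\Big|\le\big(v(x,c_j)+\zeta(x,c_j)\big)\|f\|\le2\epsilon^{(r)}\|f\| .$$

The second claim follows because $\mathbf X$ is dense in $\bar{\mathbf X}$. ∎

### 4.3. Invertibility.

**Lemma 3 (Uniform Invertibility).** *There are $m>0$ and $r_0\in\mathbb N$ such that, for $r>r_0$, the operator $\mathcal I-\mathcal{RK}$ is invertible and $\|(\mathcal I-\mathcal{RK})^{-1}\|\le2/m$.*

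*Proof.* First, $\mathcal I-\mathcal K$ is injective. Indeed, if $f=\mathcal Kf$, evaluation at $1$ gives $f(1)=2f(1)$. Hence $f(1)=0$ and $f=\mathcal Tf$. By Condition 3, $f=\alpha p$, and $\alpha=f(1)=0$.

Next, there is $m>0$ such that $\|f-\mathcal Kf\|\ge m\|f\|$ for all $f$. Otherwise, choose unit vectors $f_n$ with $f_n-\mathcal Kf_n\to0$. By Lemma 2, $\mathcal K$ is a norm limit of finite-rank operators, so it is compact. Along a subsequence, $\mathcal Kf_n$ converges, and therefore so does $f_n$. The limit is a unit vector fixed by $\mathcal K$, a contradiction.

Choose $r_0$ so that $2\epsilon^{(r)}\le m/2$ for $r>r_0$. Lemma 2 then gives

$$\|f-\mathcal{RK}f\|\ge\tfrac m2\|f\|\qquad\text{for all }f\in\bar{\mathbf X}.$$

It remains to check surjectivity. The operator $\mathcal I-\mathcal{RK}$ maps the finite-dimensional range of $\mathcal R$ injectively into itself, and hence onto itself. Given $h\in\bar{\mathbf X}$, we can therefore solve $(\mathcal I-\mathcal{RK})s=\mathcal{RK}h$. Then $(\mathcal I-\mathcal{RK})(h+s)=h$. ∎

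### 4.4. Proof of Theorem 3.

Fix $r>r_0$, and put

$$\mathcal N:=\mathcal{RK}(\mathcal I-\mathcal R),\qquad L:=1+2\|\mathcal K\| .$$

Since $\mathcal{NR}=0$, we have $\mathcal N^2=0$. Thus $\mathcal I+\mathcal N$ and $\mathcal I-\mathcal N$ are inverse to each other, and both have norm at most $L$. By (2) and $\mathcal R\mathbf 1=\mathbf 1$,

$$p-\mathcal Rp=(\mathcal K-\mathcal{RK})p. \tag{5}$$

We claim that

$$\mathcal I-\mathcal K^{(r)}=(\mathcal I+\mathcal N)(\mathcal I-\mathcal{RK}), \tag{6}$$

$$\mathcal Kp-\mathcal K^{(r)}p=(\mathcal I+\mathcal N)(p-\mathcal Rp). \tag{7}$$

Because $\mathcal{NR}=0$, the right side of (6) equals $\mathcal I-\mathcal{RK}+\mathcal N=\mathcal I-\mathcal{RKR}$. For the same reason, and by (5), the right side of (7) equals $(\mathcal K-\mathcal{RK})p+\mathcal Np=\mathcal Kp-\mathcal{RKR}p$. Both identities now follow from Lemma 2.

By (6) and Lemma 3, $\mathcal I-\mathcal K^{(r)}$ has an inverse of norm at most $2L/m$. By (2), every stationary distribution of the $r$-th MC equals $-(\mathcal I-\mathcal K^{(r)})^{-1}\mathbf 1$. Hence $p^{(r)}$ is unique.

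The first inequality in (4) follows from (3). The second follows from (7), with $C:=2L^2/m\ge 2L/m$. The third follows from (5), Lemma 2 and $\|p\|=1$. ∎

### 4.5. Near-Optimality of Finite Approximation.

The second inequality in (4) reduces near-optimality to a statement about $p$ alone.

**Theorem 4 (Near-Optimality).** *In addition to the assumptions of Theorem 3, suppose that $\bar\kappa$ is Lipschitz on $\Omega^2$, that $\max_{2\le i\le J}(c_i-c_{i-1})=O(1/J^{(r)})$, and that $p$ is continuous and strictly increasing on an interval $[x_1,x_2]\subseteq\Omega$ with $x_1<x_2$. Let $\hat p^{(r)}\in\mathbf D$ be discrete with $\hat J^{(r)}$ jumps, where $\hat J^{(r)}/J^{(r)}\to1$. Then $\|p-p^{(r)}\|=O(\|p-\hat p^{(r)}\|)$.*

The mesh assumption is also used in [5], where it is arranged by adding grid points.

*Proof.* By (P), $p$ is a mixture of the functions $\bar\kappa(\cdot,u)$, so it is Lipschitz on $\Omega$. Thus $\|p-\mathcal R^{(r)}p\|=O(1/J^{(r)})$, and (4) gives $\|p-p^{(r)}\|=O(1/J^{(r)})$.

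For the lower bound we repeat the counting argument of [5]. The jumps of $\hat p^{(r)}$ cut $(x_1,x_2)$ into at most $\hat J^{(r)}+1$ open intervals, and $\hat p^{(r)}$ is constant on each. Across one of them, $p$ rises by at least $(p(x_2)-p(x_1))/(\hat J^{(r)}+1)$. Hence $\|p-\hat p^{(r)}\|$ is at least half of this quantity. ∎

**Remark 1 (the computable factor stays bounded).** Under the assumptions of Theorem 3, the factor $e_2$ of Theorem 1 satisfies $e_2\le\max\{3,C\}$ for $r>r_0$. To see this, let $(y,a)$ be feasible for the $k$-th program. If $1\le k<J$, let $f$ equal $a_j$ on each $E_j$, except that $f=1$ on $[\frac12(c_k+c_{k+1}),c_{k+1})$. Then $\|f\|=1$ and $\|f-\mathcal K^{(r)}f\|\le y$, so $y\ge1/C$. If $k=0$ or $k=J$, the constraints include $|a_J|\le y$ and one of $|1-a_J|\le y$ and $|1-2a_J|\le y$, so $y\ge1/3$.

## 5. Conclusion.

Under the hypotheses of Li and Mehrotra, their finite approximation of an MC on $[0,1]$ is a projection method, and the fineness of the grids bounds $\|\mathcal K-\mathcal{RK}\|$ directly. The approximate operator differs from $\mathcal{RK}$ by an operator whose square is zero. These two facts give uniqueness, stability and consistency of the approximation for large $r$, together with a rate, without the theory of collectively compact operators.

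## References

[1] Anselone PM (1971) *Collectively Compact Operator Approximation Theory and Applications to Integral Equations* (Prentice-Hall).

[2] Atkinson KE (1997) *The Numerical Solution of Integral Equations of the Second Kind* (Cambridge University Press).

[3] Hervé L, Ledoux J (2019) State-discretization of $V$-geometrically ergodic Markov chains and convergence to the stationary distribution. arXiv:1910.03366.

[4] Kantorovich LV (1948) Functional analysis and applied mathematics. *Uspekhi Mat. Nauk* 3(6):89–185.

[5] Li S, Mehrotra S (2021) A new method for computing stationary distribution and steady-state performance measures of a continuous-state Markov chain with a queuing application. arXiv:2112.14315.

[6] Li S, Mehrotra S. Numerical methods for integral equations of the second kind with non-smooth solutions of bounded variation. Companion paper to [5]; its results are described here as they are quoted in [5].

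[7] Kuipers L, Niederreiter H (1974) *Uniform Distribution of Sequences* (Wiley).

[8] Pacifico MJ, Bioni Liberalquino R, Nisoli I (2026) Stationary densities of random maps with additive BV noise: existence, regularity and certified Ulam approximation. arXiv:2612.06793.
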